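# Sharp Conditions for Strong Convergence of the Anchored Alternating CQ Algorithm with Three or More Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Zhu and Tan added an anchor to Moudafi's alternating CQ algorithm and obtained strong convergence for two blocks whenever the anchor weights $t_n$ tend to zero and are not summable. We study this algorithm for consistent problems with $m\ge3$ blocks in Hilbert spaces, with operators of norm at most one, a constant step $\rho\in(0,2)$ and weights decreasing to zero. For every such $m$ and $\rho$, the classical conditions allow unbounded iterates. We find the necessary and sufficient condition on the weights for strong convergence on all problems, for all $m$ and $\rho$. For $t_n=c/(n+n_0)$, we locate the critical value of $c$ within a factor of two, and asymptotically exactly as $m\to\infty$ or $\rho\to2$. For the viscosity version with slowly decreasing weights, we find the critical contraction constant exactly. It equals $\sin(\pi/m)$ when $\rho=1$.

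**Keywords:** split equality problem; alternating CQ algorithm; strong convergence; Halpern iteration; viscosity method

## 1. Introduction

Let $\mathcal H_0,\dots,\mathcal H_m$ be real Hilbert spaces, $C_j\subseteq\mathcal H_j$ nonempty closed convex sets, $A_j:\mathcal H_j\to\mathcal H_0$ bounded linear operators, and $b\in\mathcal H_0$. The $m$-block split equality problem asks for

$$x_1\in C_1,\ \dots,\ x_m\in C_m\quad\text{such that}\quad A_1x_1+\dots+A_mx_m=b.\tag{1}$$

We assume that its solution set $\Omega$ is nonempty, and we scale the equation so that $\|A_j\|\le1$.

For $m=2$ and $b=0$ this is the problem of finding $u\in C$, $v\in Q$ with $Au=Bv$. It contains the split feasibility problem of Censor and Elfving [1], for which Byrne [2] designed the CQ algorithm. Moudafi [3] proved weak convergence of an alternating CQ algorithm, which is the case $t_n=0$ of

$$\begin{cases}u_{n+1}=P_C\big(t_na_0+(1-t_n)(u_n-\rho_nA^*(Au_n-Bv_n))\big),\\ v_{n+1}=P_Q\big(t_nb_0+(1-t_n)(v_n+\rho_nB^*(Au_{n+1}-Bv_n))\big).\end{cases}\tag{2}$$

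The anchors $a_0,b_0$ were added by He, Zhu and Tan [4]. For nonincreasing steps in a compact subset of $(0,1)$, they obtained strong convergence under the conditions

$$t_n\to0,\qquad\sum_n t_n=\infty.\tag{3}$$

They also stated that the anchors may be replaced by arbitrary strict contractions, as in the viscosity method [5].

**Remark 1.** *More than two blocks occur in the extended split equality problem [6]. They also occur in the multiple-sets problem, once each set receives its own copy of the variable.*

Anchoring goes back to Halpern [7]. Lions [8] assumed in addition to (3) that $(t_n-t_{n+1})/t_{n+1}^2\to0$, which excludes $t_n\sim1/n$. Wittmann [9] admitted these weights, and (3) alone suffices for averaged maps [10]. These theorems concern nonexpansive maps, and an alternating sweep need not be nonexpansive.

For alternating methods, weak convergence with two quadratically coupled blocks was proved in [11]. With more blocks there are bounds on objective values [12–14], and the direct three-block extension of ADMM can diverge [15]. We know of no earlier work determining when an anchor makes the multi-block alternating CQ algorithm converge.

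We answer this question for $m\ge3$, a constant step $\rho\in(0,2)$, and weights $t_n\in(0,1)$ that are nonincreasing and tend to zero. Put

$$g=1-\frac\rho2,\qquad\kappa=\frac\rho2\cot\frac\pi m,\qquad\bar c=\frac{\kappa^2}{8g}=\frac{\rho^2\cot^2(\pi/m)}{16(2-\rho)},\qquad\bar L=\frac g{\sqrt{g^2+\kappa^2}}.\tag{4}$$

Our results are as follows.

1. The anchored algorithm converges strongly on all problems, for all $m$ and $\rho$, if and only if
$$\sup_{k\le n}\ \frac{t_k}{t_n}\exp\Big(-\delta\sum_{l=k}^nt_l\Big)<\infty\quad\text{for every }\delta>0.\tag{S}$$
2. For $t_n=c/(n+n_0)$, it converges strongly if $c>\bar c$ and can be unbounded if $c<\bar c/2$. The factor $1/2$ can be replaced by one that tends to $1$ as $\bar c\to\infty$.
3. For slowly decreasing weights, such as $(n+2)^{-p}$ with $0<p<1$, the viscosity version converges strongly for contraction constants below $\bar L$. It can be unbounded for every constant above $\bar L$.

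The convergence proofs use the familiar view of anchoring as Tikhonov regularization; see, for example, [16]. The anchored counterexamples borrow two ideas: a slowly turning curve in Hilbert space, as in Hundal [17], and the construction of a convex function from a prescribed trajectory, as in [18].

Section 2 collects three lemmas. Section 3 proves the convergence and divergence theorems, and Section 4 records what remains open.

## 2. Preliminaries

We write $\mathcal H=\prod_{j\ge1}\mathcal H_j$, $C=\prod_j C_j$ and $Ax=\sum_jA_jx_j$. The projection $P_Cx$ is the point of $C$ with $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $z\in C$. A complex Hilbert space is regarded as a real one by taking the real part of its inner product. The letter $K$ denotes positive constants that may change from line to line.

**Lemma 1** ([19], applied to positive parts). *Suppose that $V_{n+1}\le(1-\delta_n)V_n+\delta_n\beta_n$ for large $n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup\beta_n\le0$. Then $\limsup V_n\le0$.*

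**Lemma 2** ([20]). *Let $E$ be a subset of a Hilbert space $X$. Suppose that $\varphi:E\to\mathbb R$ and $v:E\to X$ satisfy*
$$\varphi(\hat w)-\varphi(w)-\langle v(w),\hat w-w\rangle\ge K^{-1}\|v(\hat w)-v(w)\|^2\qquad(w,\hat w\in E).$$
*Then some convex $\Phi:X\to\mathbb R$ with Lipschitz gradient has $\Phi=\varphi$ and $\nabla\Phi=v$ on $E$.*

Define operators on $\mathcal H$ by

$$(Gx)_j=x_j-\frac\rho2A_j^*A_jx_j,\qquad(Jx)_j=\frac\rho2A_j^*\Big(\sum_{l<j}A_lx_l-\sum_{l>j}A_lx_l\Big).\tag{5}$$

Then $gI\le G\le I$ and $J^*=-J$.

**Lemma 3.**

*(i) There are bounded operators $J_0$ and $D$ with $J=J_0+A^*D-D^*A$, $J_0^*=-J_0$ and $\|J_0\|\le\kappa$.*

*(ii) Let all the spaces equal a complex Hilbert space $\mathcal V$, and let $A_j=\zeta^jI$ with $\zeta=e^{-2\pi i/m}$. Let $\Pi$ be the orthogonal projection onto $\ker A$, and put $N=(\Pi(g+J)|_{\ker A})^{-1}\Pi$. Then $G=gI$, $N$ is normal, and*
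$$NA^*=0,\qquad N(g+J)x=x+O(\|Ax\|),\qquad N(v,\dots,v)=\frac{(v,\dots,v)}{g+i\kappa}.$$

**Proof.** Let $S$ be the matrix with entries $\operatorname{sign}(j-l)$, let $P=I-\mathbf 1\mathbf 1^T/m$, and let $\bar A=\operatorname{diag}(A_j)$. Then $J=\frac\rho2\bar A^*S\bar A$. If $\eta^m=1$, $\eta\ne1$ and $u=(\eta^j)_j$, then
$$(Su)_j=2\sum_{l<j}\eta^l+\eta^j=\frac{\eta+1}{\eta-1}\eta^j-\frac{2\eta}{\eta-1}.$$
Thus $PSPu=\frac{\eta+1}{\eta-1}u$. These vectors form an orthogonal basis of the range of $P$, so $\|PSP\|=\cot(\pi/m)$.

Moreover, $S-PSP=\mathbf 1\beta^T-\beta\mathbf 1^T$ with $\beta=S^T\mathbf 1/m$. This gives (i), with $J_0=\frac\rho2\bar A^*PSP\bar A$ and $Dx=\frac\rho2\sum_j\beta_jA_jx_j$.

In (ii), $\bar A$ is unitary, $\Pi=\bar A^*P\bar A$, and $\Pi J\Pi$ is skew-adjoint. The claims follow from $\|x-\Pi x\|=\|Ax\|/\sqrt m$ and $(\zeta+1)/(\zeta-1)=i\cot(\pi/m)$. □

## 3. Main Results

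Throughout, $m\ge3$, $\rho\in(0,2)$, $\|A_j\|\le1$, $\Omega\neq\emptyset$, and $t_n\in(0,1)$ is nonincreasing with limit zero. Let $f_j:\mathcal H_j\to\mathcal H_j$ be $L$-Lipschitz with $L<1$, and put $f=(f_1,\dots,f_m)$. Starting from any $x^0\in\mathcal H$, compute for $j=1,\dots,m$

$$\begin{cases}r_j^n=\sum_{l<j}A_lx_l^{n+1}+\sum_{l\ge j}A_lx_l^n-b,\\ x_j^{n+1}=P_{C_j}\big(t_nf_j(x_j^n)+(1-t_n)(x_j^n-\rho A_j^*r_j^n)\big).\end{cases}\tag{6}$$

We call (6) *anchored* when $f$ is a constant $a$.

Put $r^n=Ax^n-b$, $d_n=x^{n+1}-x^n$ and $\varepsilon_n=t_n/(1-t_n)$. By (5),

$$d_n+\rho\,(A_j^*r_j^n)_j=(G+J)d_n+\tfrac\rho2A^*(r^n+r^{n+1}).\tag{7}$$

The characterization of the projection therefore gives

$$\big\langle\varepsilon_n(x^{n+1}-f(x^n))+(G+J)d_n+\tfrac\rho2A^*(r^n+r^{n+1}),\,x^{n+1}-z\big\rangle\le0\qquad(z\in C).\tag{8}$$

### 3.1. Strong Convergence

**Theorem 1.** *Let $x^*$ be the fixed point of the contraction $P_\Omega f$, and put $\ell=\limsup(1/t_{n+1}-1/t_n)$. Then $x^n\to x^*$ strongly and $\|r^{n+1}\|^2=o(t_n)$ in each of the following cases:*

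*(i) $f$ is constant and (S) holds;*

*(ii) $f$ is constant and $\ell<1/\bar c$;*

*(iii) $L<\bar L$ and $\ell<2g/(g^2+\kappa^2)$.*

**Proof.** Put
$$e_n=x^n-x^*,\quad p=f(x^*)-x^*,\quad w_n=f(x^n)-f(x^*),$$
$$F_n=\tfrac\rho2\|r^n\|^2,\quad q_n=\tfrac12\|e_n\|^2-\langle p,e_n\rangle.$$
Then $Ae_n=r^n$ and $\|w_n\|\le L\|e_n\|$. If $r^n\to0$, every weak cluster point of $\{x^n\}$ lies in $\Omega$. Since $x^*=P_\Omega f(x^*)$, it follows that

$$\{x^n\}\text{ bounded and }r^n\to0\quad\Longrightarrow\quad\limsup\langle p,e_n\rangle\le0.\tag{9}$$

For $n\ge1$, the choices $z=x^n$ and $z=x^*$ in (8) give

$$F_{n+1}-F_n+\varepsilon_n(q_{n+1}-q_n)+g\|d_n\|^2\le\varepsilon_n\langle w_n,d_n\rangle,\tag{10}$$

$$\varepsilon_n\langle e_{n+1}-p-w_n,e_{n+1}\rangle+\langle(G+J)d_n,e_{n+1}\rangle+2F_{n+1}-\tfrac\rho2\langle Ad_n,r^{n+1}\rangle\le0.\tag{11}$$

*Case (i).* Here $w_n=0$. Put $E_{n+1}=F_{n+1}+\varepsilon_nq_{n+1}$. By (11),
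$$E_{n+1}\le K\|d_n\|\|e_{n+1}\|-\tfrac{\varepsilon_n}2\|e_{n+1}\|^2\le\frac{K^2\|d_n\|^2}{2\varepsilon_n}.$$
Let $\beta_n=\max(-q_n,0)$, so that $\beta_n\le\|p\|^2/2$. By (10), there is $\delta>0$ with
$$(1+\delta\varepsilon_n)E_{n+1}\le F_n+\varepsilon_nq_n\le E_n+(\varepsilon_{n-1}-\varepsilon_n)\beta_n.$$
Condition (S), used with the constant $\frac12\log(1+\delta)$, yields $\prod_{l=k}^n(1+\delta\varepsilon_l)^{-1}\le K(\varepsilon_n/\varepsilon_{k-1})^2$. Iterating, we obtain

$$\frac{F_{n+1}}{\varepsilon_n}+q_{n+1}\le K\varepsilon_n+K\sum_{k=1}^n\varepsilon_n\Big(\frac1{\varepsilon_k}-\frac1{\varepsilon_{k-1}}\Big)\beta_k.\tag{12}$$

In this sum the coefficients of the $\beta_k$ are nonnegative, add up to at most one, and tend to zero for each fixed $k$. Hence $\{x^n\}$ is bounded and $r^n\to0$. By (9), $\beta_n\to0$, so the right side of (12) tends to zero. A second use of (9) gives $F_{n+1}/\varepsilon_n+\frac12\|e_{n+1}\|^2\to0$.

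*Cases (ii) and (iii).* Since $\ell<\infty$, we have $\sum\varepsilon_n=\infty$. We first choose $\lambda>0$, $\mu\in[0,g]$ and $\theta<1$ with $\lambda\ell<2$ and

$$\frac{\|\lambda w_n-\mu e_n+J_0e_n\|^2}{4\lambda g}+\langle w_n,e_n\rangle\le\theta\|e_n\|^2.\tag{13}$$

In case (ii), take $\mu=0$ and $\lambda$ slightly larger than $2\bar c=\kappa^2/(4g)$. In case (iii), take $\mu=g$ and $\lambda=(g^2+\kappa^2)/g$. As $\langle J_0e_n,e_n\rangle=0$, the left side of (13) then equals
$$\frac{\|\lambda w_n+(g+J_0)e_n\|^2}{4(g^2+\kappa^2)}\le\Big(\frac{1+L/\bar L}2\Big)^2\|e_n\|^2.$$

By Lemma 3(i),
$$\langle(J-J_0)d_n,e_{n+1}\rangle=\langle r^{n+1},De_{n+1}\rangle-\langle r^n,De_n\rangle-\langle r^n+r^{n+1},Dd_n\rangle.$$
Put $U_n=\frac12\langle(G-\mu)e_n,e_n\rangle+\langle r^n,De_n\rangle$. Substituting $e_{n+1}=e_n+d_n$ and $r^{n+1}=r^n+Ad_n$ in the other terms of (11), we get

$$\begin{aligned}U_{n+1}-U_n\le{}&-2F_n-\varepsilon_n\langle e_n-w_n,e_n\rangle-\langle d_n,(\mu-J_0)e_n\rangle+\varepsilon_n\langle p,e_{n+1}\rangle\\&+K\|d_n\|\big(\|d_n\|+\|r^n\|+\varepsilon_n\|e_n\|\big).\end{aligned}\tag{14}$$

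Let $v_n=d_n/\varepsilon_n$ and $V_n=\lambda(F_n/\varepsilon_{n-1}+q_n)+U_n$. Adding $\lambda/\varepsilon_n$ times (10) to (14) gives

$$\begin{aligned}V_{n+1}-V_n\le{}&-\big(2-\lambda(t_n^{-1}-t_{n-1}^{-1})\big)F_n+\varepsilon_n\langle p,e_{n+1}\rangle\\&+\varepsilon_n\big[-\lambda g\|v_n\|^2+\langle v_n,\lambda w_n-\mu e_n+J_0e_n\rangle-\langle e_n-w_n,e_n\rangle\big]\\&+o(1)\big(F_n+\varepsilon_n\|v_n\|^2+\varepsilon_n\|e_n\|^2\big).\end{aligned}$$

Since $\theta<1$ in (13), completing the square shows that the bracket is at most $-K^{-1}(\|v_n\|^2+\|e_n\|^2)$.

Put $W_n=V_n+\lambda\langle p,e_n\rangle$. For large $n$, $W_n$ lies between two positive multiples of $F_n/\varepsilon_{n-1}+\|e_n\|^2$. Using $\varepsilon_n\le\varepsilon_{n-1}$ and $\langle p,e_{n+1}\rangle=\langle p,e_n\rangle+\varepsilon_n\langle p,v_n\rangle$, we find $\eta\in(0,1/\lambda)$ such that, for large $n$,

$$V_{n+1}\le V_n-\eta\varepsilon_nW_n+\varepsilon_n\big(\langle p,e_n\rangle+o(1)\big).\tag{15}$$

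As $|\langle p,e_n\rangle|\le K\sqrt{W_n}$, this implies $V_{n+1}\le(1-\eta\varepsilon_n/2)V_n+K\varepsilon_n$. So $V_n$ is bounded above, $W_n$ is bounded, and (9) applies. Now rewrite (15) as
$$V_{n+1}\le(1-\eta\varepsilon_n)V_n+\varepsilon_n\big((1-\eta\lambda)\langle p,e_n\rangle+o(1)\big).$$
Lemma 1 gives $\limsup V_n\le0$, and then (9) gives $W_n\to0$. □

### 3.2. Divergence

We first show that $\bar L$ cannot be increased.

**Theorem 2.** *Let $\bar L<L<1$ and $\sum t_n=\infty$. There are a problem (1) with $C_j=\mathcal H_j=\mathbb R^2$, linear maps $f_j$ of norm $L$, and a starting point for which (6) is unbounded.*

**Proof.** Use Lemma 3(ii) with $\mathcal V=\mathbb C$ and $b=0$. Let $f_j(x)=wx$, where $w=L(g+i\kappa)/\sqrt{g^2+\kappa^2}$.

The operator $T=(w-1)N$ on $\ker A$ is normal. Its Hermitian part $H$ has the eigenvalue $(L-\bar L)/\sqrt{g^2+\kappa^2}>0$ at $(1,\dots,1)$. Choose a smaller number $\alpha>0$ that is not an eigenvalue of $H$.

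Put $Y_n=N(g+J)x^n=x^n+O(\|r^n\|)$. Directly from (6),
$$r^{n+1}=(1-\rho)^mr^n+O(\varepsilon_n\|x^n\|),\qquad d_n=O(\|r^n\|+\varepsilon_n\|x^n\|).$$
There are no constraints, so the first vector in (8) is zero. Applying $N$ to it gives
$$Y_{n+1}=Y_n+\varepsilon_nTY_n+O(\varepsilon_n\|r^n\|+\varepsilon_n^2\|Y_n\|).$$
By normality, $\langle(H-\alpha)Y,TY\rangle=\alpha\langle(H-\alpha)Y,Y\rangle+\|(H-\alpha)Y\|^2$. Hence $W_n=\langle(H-\alpha)Y_n,Y_n\rangle-\|r^n\|^2$ satisfies
$$W_{n+1}-(1+2\alpha\varepsilon_n)W_n\ge K^{-1}\big(\varepsilon_n\|Y_n\|^2+\|r^n\|^2\big)-K\varepsilon_n\|Y_n\|\|r^n\|\ge0$$
for $n\ge n_1$, where $n_1$ does not depend on the orbit. If $x^{n_1}=(1,\dots,1)$, then $W_{n_1}>0$ and $W_n\to\infty$.

Such an orbit exists. Each block update is an invertible linear map, because the coefficient $t_nw+(1-t_n)(1-\rho)$ of the updated coordinate is not real. □

For a constant anchor, the instability has to come from the sets $C_j$. We construct them from a curve.

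**Definition 1.** *A* profile *of $\{t_n\}$ is a function $\omega:[0,\infty)\to[0,1]$ that is the pointwise limit of $\sigma\mapsto t_{k+\lfloor\sigma/t_k\rfloor}/t_k$ along a sequence $k\to\infty$. It is necessarily nonincreasing.*

*An* escaping curve *for $\omega$ consists of a complex Hilbert space $\mathcal V$ and locally Lipschitz maps $x,\gamma:[0,\infty)\to\mathcal V$ and $\psi:[0,\infty)\to(0,\infty)$ such that $x$ is unbounded and*

$$(g+i\kappa)\dot x+\omega x+\gamma=0,\qquad\psi\dot\psi=\langle\gamma,\dot x\rangle\qquad\text{a.e.},\tag{16}$$

$$\psi^2+\langle\gamma,\hat x-x\rangle\le\psi\hat\psi,\qquad\psi^2\le\langle\gamma,x\rangle.\tag{17}$$

*In (17), plain and hatted letters denote values at two arbitrary times $\sigma$ and $\hat\sigma$.*

**Lemma 4.** *Suppose that a profile $\omega$ with $\omega(\sigma)\to0$ has an escaping curve. Then the anchored algorithm is unbounded for some problem (1) with $0\in\Omega$, some anchor and some starting point.*

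**Proof.** The index $k$ runs through the sequence defining $\omega$, and $h=t_k$.

*Step 1. A scalar clock.* An extra coordinate will delay the motion until after iteration $k$. Put $\bar z_0=1$ and
$$\bar z_{n+1}=\bar z_n+t_n(1-\bar z_n)-2h\bar z_n^3.$$
For small $h$, this map has derivative in $[0,1-t_n]$ on $[0,1]$. Since $t_n\ge h$ for $n\le k$, we have $\bar z_n\in[\frac12,1]$ for $n\le k$. Pass to a subsequence along which $\bar z_k$ converges, and let $z$ solve
$$\dot z=\omega(1-z)-2z^3,\qquad z(0)=\lim\bar z_k.$$
Then $0<z\le1$. Since $\omega\to0$, there is a first time $\sigma_1>0$ with $z(\sigma_1)=\frac14$.

As $\omega$ is nonincreasing, the function
$$\big(2z^3-\omega(1-z)\big)\exp\int_0^\sigma(6z^2+\omega)$$
is nondecreasing. It is positive at $\sigma_1$, because $z(\sigma_1)<z(0)$. Thus $\dot z$ is negative and bounded away from zero on each $[\sigma_1,T]$. Let $Z$ equal $z$ on $[\sigma_1,\infty)$ and be affine on $[0,\sigma_1]$, with $Z(0)=2$.

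*Step 2. A convex function.* Put $\sigma_2=\sigma_1+1$ and $\sigma_3=\sigma_1+2$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ up to $\sigma_1$ and to $1$ from $\sigma_2$ on. Put
$$\tilde x=\chi x,\qquad\tilde\gamma=\chi\gamma-(g+i\kappa)\dot\chi x,\qquad\theta(\sigma)=\psi(\sigma_2)^2+2\int_{\sigma_2}^\sigma\langle\tilde\gamma,\dot{\tilde x}\rangle.$$
The pair $(\tilde x,\tilde\gamma)$ satisfies the first equation of (16), and $\theta=\psi^2$ from $\sigma_2$ on. For small $\delta>0$ define
$$w=(\delta\tilde x,Z),\qquad\varphi=(Z^4+\delta^2\theta)^{1/2},\qquad v=(\delta\tilde\gamma,2Z^3)/\varphi.$$
Then $\dot\varphi=\langle v,\dot w\rangle$, so
$$\Delta:=\hat\varphi-\varphi-\langle v,\hat w-w\rangle=\int_\sigma^{\hat\sigma}\langle v(u)-v(\sigma),\dot w(u)\rangle\,du.$$

Fix a large $T$ with $R=\max_{[0,T]}\|\tilde x\|\ge1$. We bound $\Delta$ on $[0,T]^2$ in four cases. The constants $K$ in these cases do not depend on $T$ or $\delta$.

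- If $\sigma,\hat\sigma\le\sigma_3$, the last component of $v$ is $2Z+O(\delta^2)$ in Lipschitz norm. The integral gives $\Delta\ge(\hat Z-Z)^2-K\delta^2(\hat\sigma-\sigma)^2$.
- If $\sigma,\hat\sigma\ge\sigma_2$, then $\varphi\hat\varphi\ge Z^2\hat Z^2+\delta^2\psi\hat\psi$. By (17), $\varphi\Delta\ge Z^2(\hat Z-Z)^2$.
- If $\sigma\le\sigma_2$ and $\hat\sigma\ge\sigma_3$, then $\hat\varphi\ge\hat Z^2$ gives $\Delta\ge(\hat Z-Z)^2-K\delta^2R$.
- If $\sigma\ge\sigma_3$ and $\hat\sigma\le\sigma_2$, a convex combination of the inequalities (17) gives $\psi^2+\langle\gamma,\hat\chi\hat x-x\rangle\le\psi\hat\psi$. Hence $\varphi(\hat\varphi-\Delta)\le Z^2(2Z\hat Z-Z^2)+\delta^2\psi\hat\psi$. Since $Z\le\hat Z$, $Z^2\le\varphi$ and $\delta\psi\le\varphi$, we get $\Delta\ge(\hat Z-Z)^2-K\delta$.

In the last two cases, $|\hat Z-Z|\ge z(\sigma_2)-z(\sigma_3)>0$. Choose $\delta=\delta_0R^{-1/2}$, with $\delta_0$ small and independent of $T$. Then $\Delta$ is at least a positive multiple of $(\hat\sigma-\sigma)^2$ on $[0,T]^2$.

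Moreover, $v$ is Lipschitz on $[0,T]$, and $0<\varphi<\langle v,w\rangle$ there. The last inequality follows from (17) for $\sigma\ge\sigma_2$, and from the smallness of $\delta$ otherwise. So Lemma 2 applies to these data together with the value $0$ and the gradient $0$ at the origin.

Let $\Phi$ be the resulting convex function on $\mathcal V\times\mathbb R$, and put $X=\Phi\nabla\Phi$, with components $(X_{\mathcal V},X_{\mathbb R})$. Then

$$X(\delta\tilde x,z)=(\delta\tilde\gamma,2z^3)\ \text{ on }[0,T],\qquad X(0,u)=(0,2u^3)\ \text{ for }\tfrac14\le u\le2.\tag{18}$$

*Step 3. The algorithm follows the curve.* Put $\eta=\sqrt{2h/\rho}$, $\mathcal H_j=(\mathcal V\times\mathbb R)\times\mathbb R$, $\mathcal H_0=\mathcal V\times\mathbb R^m$ and $b=0$. With $\mathbf e_j$ the standard basis of $\mathbb R^m$, define
$$A_j(x,z,y)=(\zeta^jx,\ y\,\mathbf e_j/\sqrt2),\qquad C_j=\{(w,y):y\ge\eta\Phi(w)\}.$$
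Then $\|A_j\|=1$ and $0\in\Omega$. Each block has anchor $(0,1,0)$ and starting point $(0,1,\eta\Phi(0,1))$.

Fix a tube of positive radius around $w([0,T])$ on which $\Phi$ is bounded away from zero. In this step, constants may depend on $T$ and $\Phi$, but not on $h$.

Consider a block located at $(w,\eta\Phi(w))$ with $w$ in the tube. The point to be projected is $(\bar w,\bar y)$, where $\bar y=(1-t_n)(1-\rho/2)\eta\Phi(w)$. If $\bar y<\eta\Phi(\bar w)$, its projection is $(w^+,\eta\Phi(w^+))$, where

$$\begin{aligned}w^+&=\bar w-\eta\big(\eta\Phi(w^+)-\bar y\big)\nabla\Phi(w^+)\\&=\bar w-hX(w)+O\big(h(h+t_n+\|\bar w-w\|)\big).\end{aligned}\tag{19}$$

For $n\le k$, we show by induction that each block lies on the graph and has $w=(0,z_n)$, with $z_n\le1$ and $z_n=\bar z_n+O(h)$. Indeed, $\bar w=(0,z_n+t_n(1-z_n))$, so $\Phi(\bar w)\ge\Phi(w)$ and (19) applies. By (18), the projection onto the section $x=0$ of $C_j$ is also the projection onto $C_j$. Finally,
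$$|z_{n+1}-\bar z_{n+1}|\le(1-t_n)|z_n-\bar z_n|+Kht_n,$$
which closes the induction.

For $k\le n\le k+T/h$ we have $t_n\le h$. We argue up to the first exit from the tube. Each block update changes the $\mathcal V$-component $r$ of the current residual to $(1-\rho)r+O(h)$. As $r=0$ at iteration $k$, induction gives $r=O(h)$ and $\bar w-w=O(h)$. In particular, (19) continues to apply.

Write $w_j^n=(x_j^n,z_j^n)$, so that $x^n$ now denotes only the $\mathcal V$-components. By (7) and (19),
$$(g+J)(x^{n+1}-x^n)+t_nx^n+h\,(X_{\mathcal V}(w_j^n))_j\in\operatorname{ran}A^*+O(h^2),$$
with $A$ and $J$ as in Lemma 3(ii). Applying $N$ and summing, we obtain
$$x^n=-\sum_{l=k}^{n-1}N\big(t_lx^l+h(X_{\mathcal V}(w_j^l))_j\big)+O(h).$$
Similarly,
$$z_j^n=\bar z_k+\sum_{l=k}^{n-1}\big(t_l(1-z_j^l)-hX_{\mathbb R}(w_j^l)\big)+O(h).$$
This is an Euler scheme of mesh $h$ for the system
$$\dot x=-N\big(\omega x+(X_{\mathcal V}(w_j))_j\big),\qquad\dot z_j=\omega(1-z_j)-X_{\mathbb R}(w_j).$$
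By Lemma 3(ii) and (18), one solution is $w_j=(\delta\tilde x,z)$ for all $j$.

The field $X$ is Lipschitz on the tube, and the rescaled weights converge to $\omega$ in $L^1(0,T)$. Gronwall's inequality shows that the iterates converge uniformly to this solution as $k\to\infty$. So for large $k$ they stay in the tube, and some iterate has norm at least $\delta R/2=\delta_0\sqrt R/2$.

*Step 4. Direct sum.* Since $R\to\infty$ as $T\to\infty$, for each $l$ we have a problem with $0\in\Omega$ and an iterate of norm at least $4^l$. Its anchor and starting point have norm at most $2\sqrt m$. Multiply its sets, anchor and starting point by $2^{-l}$, and take the Hilbert direct sum over $l$, block by block. The algorithm acts separately on the summands, so its iterates are unbounded. □

The next lemma verifies (17) for perturbed spirals. Primes denote derivatives in $s$.

**Lemma 5.** *Let $\nu$ be a probability measure on $\mathbb R$ with finite fourth moment, whose characteristic function and its derivative are $O(e^{-|u|})$. Let $\Gamma(\xi)$ be a complex affine function, let $0<\Lambda<\int\operatorname{Re}\Gamma\,d\nu$, and put $\alpha=-\Lambda^{-1}\int\xi\operatorname{Im}\Gamma\,d\nu$. Suppose that*

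$$\Psi(u):=\Lambda(e^{-\alpha u}-1)+\operatorname{Re}\int\bar\Gamma\,(1-e^{i\xi u})\,d\nu\ge K^{-1}\min(u^2,1)\qquad(u\in\mathbb R).\tag{20}$$

*Then there is $\eta>0$ with the following property. On a half-line, let $P(s)\in\mathbb C\setminus\{0\}$, $Q(s)>0$, $\psi(s)>0$ and the coefficients of an affine function $\Gamma_s$ be locally Lipschitz. In $L^2(\nu)$ put*
$$x=Pe^{i\xi s},\qquad\gamma=Q\,\Gamma_s\,x,$$
*and assume $\psi\psi'=\langle\gamma,x'\rangle$. Suppose that*
$$P'/P,\qquad Q'/Q+2\alpha,\qquad\psi^2/(Q|P|^2)-\Lambda,$$
*and the coefficients of $\Gamma_s-\Gamma$ and $\partial_s\Gamma_s$ have modulus at most $\eta$ a.e. Then (17) holds.*

**Proof.** By scaling and a unitary change of variables, we may take the two times to be $0$ and $u$, with $P(0)=Q(0)=1$. We have
$$\langle\gamma(0),x(0)\rangle-\psi(0)^2=\int\operatorname{Re}\Gamma\,d\nu-\Lambda+O(\eta),$$
which proves the second inequality in (17). Also $|\langle\gamma(0),x(u)\rangle|\le Ke^{(\eta-1)|u|}$. So the first inequality holds for $|u|\ge U$, with $U$ independent of small $\eta$.

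For $|u|\le U$, the functions $x,\gamma,\psi$ are within $O(\eta)$, in Lipschitz norm, of $e^{i\xi u}$, $e^{-2\alpha u}\Gamma e^{i\xi u}$ and $\sqrt\Lambda e^{-\alpha u}$. For $\psi$ this uses $\psi'=\langle\gamma,x'\rangle/\psi$. With $v=\gamma/\psi$, the right side minus the left side of the first inequality equals
$$\psi(0)\int_0^u\langle v(s)-v(0),x'(s)\rangle\,ds=\Psi(u)+O(\eta)u^2.$$
This is nonnegative for small $\eta$. □

**Theorem 3.** *In each of the following cases, the anchored algorithm is unbounded for some problem (1) with $0\in\Omega$, some anchor and some starting point:*

*(i) $nt_n\to c$ with $0<c<\bar c/2$;*

*(ii) $nt_n\to c$ with $0<c\le(1-2\vartheta)\bar c$, where $0<\vartheta\le\frac18$ and $\bar c$ exceeds a constant depending only on $\vartheta$;*

*(iii) (S) fails and $\bar c$ exceeds a constant depending only on $\{t_n\}$.*

**Proof.** By Lemma 4, it suffices to construct escaping curves. Note that $(\kappa/g)^2\ge8\bar c$, so $\kappa/g$ is large when $\bar c$ is large.

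*Reduction for (i) and (ii).* The profile is $\omega(\sigma)=c/(c+\sigma)$. Let $\nu$ have first and second moments $m_1,m_2$, and put
$$\Gamma=\kappa\xi-c-ig\xi,\qquad\Lambda=2gm_2,$$
so that $\alpha=\frac12$. With $s=\log(c+\sigma)$ and a small $\beta>0$, define
$$x=e^{(\beta+i\xi)s},\qquad\gamma=e^{-s}\big(\Gamma-(g+i\kappa)\beta\big)x,\qquad\psi^2=\frac{2g(m_2+\beta^2)+2c\beta}{1-2\beta}\,e^{(2\beta-1)s}.$$
Then (16) holds and $x$ is unbounded. Lemma 5 gives (17) for small $\beta$, provided that $\nu$ has the required moment and decay, that $\kappa m_1-c>2gm_2$, and that (20) holds for

$$\Psi(u)=\int\Big[(\kappa\xi-c)(1-\cos\xi u)+g\xi\sin\xi u-2g\xi^2(1-e^{-u/2})\Big]d\nu.\tag{21}$$

For $u\ge0$ we have $\Psi(-u)-\Psi(u)\ge2gm_2(2\sinh(u/2)-u)\ge0$. So it is enough to check (20) for $u\ge0$.

*Case (i).* Let $\nu$ be the exponential distribution with mean $\lambda=\kappa/(8g)$. Then $\bar c/2=4g\lambda^2$ and $\kappa m_1-c-2gm_2=\bar c/2-c>0$. With $v=\lambda u$, integration in (21) gives
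$$\Psi(u)=\Big(\frac{\bar c}2-c\Big)\frac{v^2}{1+v^2}+\frac{\bar c}2\left[\frac{u/2+5v^2+v^4}{(1+v^2)^2}-(1-e^{-u/2})\right].$$
The bracket is nonnegative because $1-e^{-u/2}\le\min(u/2,1)$. This proves (20).

To obtain the decay, convolve $\nu$ with a centered Gaussian. As its variance tends to zero, the moments converge, $\Psi$ converges uniformly on $[0,\infty)$, and $\Psi''$ converges uniformly on $[0,1]$. Since $\Psi(0)=\Psi'(0)=0$ for each of these measures, the required inequalities persist for small variance.

*Case (ii).* Let $\nu_1$ be Gaussian with mean $1$ and variance $\vartheta$, and let $\nu$ be its dilation by $\lambda=\kappa/(4g)$. Then $\kappa m_1-c-2gm_2\ge\vartheta\bar c$. With $v=\lambda u$,
$$\frac{\Psi(u)}{\bar c}\ge\int(2\xi-1+2\vartheta)(1-\cos\xi v)\,d\nu_1+R(v),$$
where
$$R(v)=\frac1{2\lambda}\int\xi\sin\xi v\,d\nu_1-(1+\vartheta)(1-e^{-v/(2\lambda)}).$$
We have
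$$\Big|\int(2\xi-1)e^{i\xi v}d\nu_1\Big|=\sqrt{1+4\vartheta^2v^2}\,e^{-\vartheta v^2/2}\le e^{-\vartheta v^2/4}.$$
Therefore
$$\Psi(u)/\bar c\ge(1+2\vartheta)(1-e^{-\vartheta v^2/4})+R(v).$$
For $\lambda\ge1$ and $v\ge0$, we have both $R(v)\ge-Kv^2/\lambda$ and $R(v)\ge-(1+\vartheta)-K/\lambda$. Choose $v_0$, depending only on $\vartheta$, beyond which the first term exceeds $1+3\vartheta/2$. Use the first bound on $R$ for $v\le v_0$ and the second for $v\ge v_0$. This proves (20) for large $\lambda$.

*Case (iii): the profile.* Let (S) fail for $\delta$, and put $u_n=-\log t_n-\delta\sum_{l<n}t_l$. There is a sequence of pairs $l<n$ with $u_n-u_l\to\infty$. Let $k$ be the last index in $[l,n]$ with $u_k\le(u_l+u_n)/2$. Then $u_n-u_k\to\infty$. Also $u_{k+1}-u_l\to\infty$, which forces $k\to\infty$. Moreover,
$$\frac{t_j}{t_k}\le\exp\Big(-\delta\sum_{k\le l<j}t_l\Big)\quad(k\le j\le n),\qquad\frac{t_j}{t_k}\le e^{u_k-u_n}\quad(j>n).$$
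Helly's selection theorem yields a profile with $\omega\le e^{-\delta\tau}$, where $\tau(\sigma)=\int_0^\sigma\omega$. Hence

$$e^{\delta\tau(\sigma)}\le1+\delta\sigma,\qquad\omega(\sigma)\le\tau(\sigma)/\sigma\to0.\tag{22}$$

*Case (iii): the curve.* We use Lemma 5 with $\Gamma=\xi$, $\Lambda=\frac12$, $\alpha=0$, and $\nu$ Gaussian with mean $1$ and variance $\frac12$. Here $\Psi(u)\ge1-e^{-u^2/8}$, so the resulting $\eta$ is an absolute constant.

Put $\iota=g/\kappa$. For a constant $M\ge1$, define $Q$ and $s$ by
$$\dot Q=-\frac{12\iota}\kappa Q(Q-M\omega),\quad Q(0)=M,\qquad\dot s=\frac Q\kappa,\quad s(0)=0.$$
Then $Q>0$, and comparison gives $Q\ge M\omega$ because $\omega$ is nonincreasing. Thus
$$0\le-Q'/Q\le12\iota,\qquad0\le\tau'\le\kappa/M.$$
Also $1/Q$ grows at most linearly in $\sigma$, so $s\to\infty$.

The function
$$\beta_0(s)=\tfrac12\log\frac{e^{-6\iota s}}Q+\operatorname{Re}\frac\tau{g+i\kappa}$$
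is $4\iota$-Lipschitz. Its average $\beta(s)=\int_s^{s+1}\beta_0$ therefore has $\beta-\beta_0$, $\beta'$ and $\beta''$ all $O(\iota)$. Define
$$P=\exp\Big(\beta-\frac\tau{g+i\kappa}\Big),\qquad x=Pe^{i\xi s},\qquad\gamma=Q(1-i\iota)(\xi-i\beta')x.$$
Differentiation verifies the first equation of (16). With absolute implied constants,
$$Q|P|^2=e^{-6\iota s}(1+O(\iota)),\qquad P'/P=O(\iota+M^{-1}),\qquad\operatorname{Re}(P'/P)=O(\iota).$$
It follows that
$$-\langle\gamma,x'\rangle=\iota Q\|x'\|^2+\omega\langle x,x'\rangle=\iota e^{-6\iota s}\big(\tfrac32+O(\iota+M^{-1})\big).$$
We may therefore set
$$\psi^2=-2\int_s^\infty\langle\gamma,x'\rangle=e^{-6\iota s}\big(\tfrac12+O(\iota+M^{-1})\big).$$
Fix $M$ as a large absolute constant. For large $\bar c$ the number $\iota$ is small, and Lemma 5 gives (17).

It remains to show that $x$ is unbounded. Put $\theta=12\iota M/\kappa=3M/(2\bar c)$. The equation for $Q$ gives
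$$\log\frac MQ=12\iota s-\theta\tau,\qquad\frac d{d\sigma}\frac{e^{\theta\tau}}Q=\frac{12\iota}\kappa e^{\theta\tau}\ge\frac{12\iota}\kappa.$$
Together with (22), these imply
$$(1+O(\iota))\|x\|^2=\frac{e^{-6\iota s}}Q=\frac{e^{-\theta\tau/2}}{\sqrt{MQ}}\ge K^{-1}\sigma^{1/2}(1+\delta\sigma)^{-\theta/\delta}.$$
This tends to infinity when $\bar c>3M/\delta$. □

Since $\bar c\to\infty$ as $\rho\to2$ or $m\to\infty$, Theorems 1(i) and 3(iii) give the announced characterization.

**Corollary 1.** *For nonincreasing weights $t_n\in(0,1)$ tending to zero, the following statements are equivalent. Each of (b)–(d) refers to all consistent problems with $\|A_j\|\le1$, all anchors $a$ and all starting points.*

*(a) Condition (S) holds.*

*(b) For all $m\ge3$ and $\rho\in(0,2)$, the anchored algorithm converges strongly to $P_\Omega a$.*

*(c) For $m=3$ and all $\rho\in(0,2)$, its iterates are bounded.*

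*(d) For one fixed $\rho\in(0,2)$ and all $m\ge3$, its iterates are bounded.*

**Remark 2.** *If $nt_n$ is eventually monotone, (S) says exactly that $nt_n\to\infty$. Indeed, if $nt_n$ increases to infinity, then $t_k/t_n\le n/k$ and $\sum_{l=k}^nt_l\ge kt_k\log(n/k)$ for large $k$. If $nt_n$ is bounded, (S) fails with $k=0$ and small $\delta$.*

For $\rho=1$, the constants in (4) are $\bar c=\cot^2(\pi/m)/16$ and $\bar L=\sin(\pi/m)$. Theorems 1–3 then give the following.

**Corollary 2.** *Let $\rho=1$. With $t_n=1/(n+2)$, the anchored algorithm always converges strongly for $3\le m\le12$, and it can be unbounded for every $m\ge18$. With $t_n=(n+2)^{-p}$ and $0<p<1$, the viscosity algorithm always converges strongly if $L<\sin(\pi/m)$, and it can be unbounded if $L>\sin(\pi/m)$.*

## 4. Conclusions

An anchor makes the alternating CQ algorithm strongly convergent for any number of blocks, provided that it fades slowly enough. From three blocks on, the classical conditions (3) do not suffice. For monotone weights and constant steps, (S) is their exact replacement when convergence is required for all $m$ and $\rho$. The viscosity version needs a further restriction, and its critical constant is $\bar L$.

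For fixed $m$ and $\rho$, we have not determined the exact critical value of $c$ between $\bar c/2$ and $\bar c$. We have not treated $L=\bar L$, variable steps or nonmonotone weights. The examples in Theorem 3 are infinite-dimensional, so they do not decide which weights are needed in finite dimensions.
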